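# STRONG COMPLEMENTARY APPROXIMATE KARUSH-KUHN-TUCKER CONDITIONS FOR TRANSLATION-INVARIANT MULTIOBJECTIVE PROBLEMS: EFFICIENCY CRITERIA VIA FOURIER RESTRICTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $C^2$ translation-invariant multiobjective problems of finite range on $\mathbb Z^d$, with inequality constraints, at a constant feasible point. For convex data and without constraint qualifications, normalized strong complementary approximate Karush-Kuhn-Tucker (SCAKKT) conditions are equivalent to efficiency. They are also equivalent to efficiency of the finite periodic problems with a tolerance independent of their size. Our main result gives explicit criteria. Assume that the one-cell problem has a unique normalized multiplier, that it is strictly positive, and that the Hessian of the Lagrangian is coercive. Then a finite test on the gradients decides local efficiency for every problem with $d\le3$, and in every dimension when a certain rank is at least two. Two further nondegenerate classes are settled in all dimensions. Dominating points are constructed from Fourier restriction estimates. The method also decides when the best equivariant estimator of two coordinates of a location vector is admissible under squared error, for error densities with an exponential moment.

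**Keywords:** Multiobjective Programming, Sequential Optimality Conditions, Many Objectives, Fourier Restriction, Admissibility.

**MSC:** 90C29, 90C46, 42B10, 62C15.

## 1. INTRODUCTION

Andreani *et al.* [1] studied the approximate Karush-Kuhn-Tucker (AKKT) conditions, which hold at local minimizers even when no multiplier exists. Andreani *et al.* [2] strengthened them by a complementarity requirement. Giorgi *et al.* [3] carried AKKT over to multiobjective problems, and Feng and Li [4] gave a strong version (ASKKT) in which all objective multipliers stay away from zero. Maurya and Mishra [5] added complementarity for the objectives themselves, $\lambda_i^k(f_i(x^k)-f_i(x^\circ))\to0$. They asked when the resulting SCAKKT conditions agree with the strong KKT (SKKT) conditions, with stopping criteria in view.

With finitely many objectives, SKKT implies SCAKKT trivially, and it implies efficiency if the problem is convex. These implications need not be uniform in the number of objectives. This matters when a graph-structured program, as in Shin *et al.* [6], has objectives at every node. For infinitely many objectives the implications can fail, as is known in two other fields:

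- For objectives indexed by time, Cass [7] and Balasko and Shell [8] found the extra condition on the multipliers. Dognini [9] gives a recent treatment.
- In statistics, where efficiency is called admissibility, the usual estimator of a location vector is dominated in dimension three or more [10, 11]. Brown [12] related admissibility to recurrence. Estimation of only some coordinates is more delicate. Blackwell [13], Portnoy [14], Berger [15, 16] and Brown [17] found dimension thresholds for it, under conditions on the moments of the error.

We seek explicit criteria for translation-invariant problems on $\mathbb Z^d$. From the gradients at a constant point $x^\circ$ we form an analytic function $P$ near $0\in\mathbb R^d$. Let $r$ and $N$ be the rank and the kernel of its linear part. Assume that the one-cell problem has a unique normalized multiplier, which is strictly positive, and that the Hessian of the Lagrangian is coercive. Theorem 14 then gives the following.

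| Rank | $x^\circ$ is locally efficient | All objectives can be improved |
|---|---|---|
| $r\ge3$ | never | always |
| $r=2$ | if $P$ vanishes on $N$ | otherwise |
| $r=1$ | if $d\le3$ | if the quadratic part of $P$ on $N$ has rank $\ge3$ |
| $r=0$ | if $d\le4$ | decided for Newton nondegenerate $P$ |

The classification is complete for $d\le3$, and in all dimensions for $r\ge2$. With one objective per site and no constraints, the multiplier assumption is just stationarity, so no regularity condition remains. The answer is determined neither by the multiplier and the interaction graph nor by any fixed number of Taylor coefficients of $P$. The objective complementarity of [5] is what detects it (Examples 16 and 17).

Our efficiency proofs use the test function method, familiar from admissibility theory [10] and from Mitidieri and Pohozaev [18]. For the converse we show that a Fourier restriction estimate on the sets $\{|P|\le\delta\}$ produces a Pareto improvement. The estimates follow the Stein-Tomas argument [19, 20]. Such estimates were used to invert differential operators by Kenig *et al.* [21], and to construct small solutions of nonlinear equations by Gutiérrez [22]. The generic dimension thresholds have the statistical precedents cited above. To our knowledge, the link between restriction and efficiency, the proof of the exact criterion in rank two, and the complete classification for $d\le3$ are new.

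Section 2 describes the problem. Section 3 treats the SCAKKT conditions. Section 4 gives one condition for efficiency and one for domination, and Section 5 derives the classification from them.

## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $t_+=\max\{0,t\}$, and $\mathbf 1$ for the column of ones. Lebesgue norms are denoted by $\|\cdot\|_s$, the exponent conjugate to $s$ is $s'$, and $\hat g(\xi)=\int g(y)e^{-\mathrm iy\cdot\xi}dy$. The constant $C$ may change from line to line.

Let $S\subset\mathbb Z^d$ be finite and let $F^1,\dots,F^{p+q}$ be $C^2$ functions on $(\mathbb R^m)^S$, with $p\ge1$. For bounded $x:\mathbb Z^d\to\mathbb R^m$ put $F_j^a(x)=F^a((x_{j+z})_{z\in S})$. Consider

$$
\text{(MOP)}\qquad \min\ \big(F_j^a(x)\big)_{j\in\mathbb Z^d,\ a\le p}\quad\text{subject to}\quad F_j^a(x)\le0\quad(j\in\mathbb Z^d,\ a>p).
$$

Restriction to $T\mathbb Z^d$-periodic $x$ gives a problem $\text{(MOP)}_T$ of the kind studied in [5], with $pT^d$ objectives. We call $\text{(MOP)}_1$ the one-cell problem.

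Throughout, $x^\circ$ is a constant feasible point. We subtract constants so that **all objectives vanish at $x^\circ$**. The point is *efficient* if no feasible $x$ makes all objectives nonpositive and one of them negative. It is *locally efficient* if this holds in some $\|\cdot\|_\infty$-ball around it. It is *strictly dominated* if every such ball contains a feasible point at which all objectives are negative.

Let $F=(F^1,\dots,F^n)^{\mathsf T}$ list the objectives and the constraints active at $x^\circ$. Consider the $n\times m$ matrix measure $\sigma=\sum_{z\in S}\frac{\partial F}{\partial x_z}(x^\circ)\,\delta_z$. For column-valued $u$ and row-valued $\nu$ put

$$
Au(y)=\int d\sigma(z)\,u(y+z),\qquad A^*\nu(y)=\int\nu(y-z)\,d\sigma(z),\qquad G(\xi)=\int e^{\mathrm iz\cdot\xi}d\sigma(z).
$$

Then $Au(j)=\nabla F_j(x^\circ)u$ and $\widehat{Au}=G\hat u$. From Section 4 on we use two assumptions.

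**(A1)** The real rows $\nu$ with $\nu G(0)=0$ are the multiples of a single row $\nu^\circ$ with positive entries. We normalize it by $\nu^\circ\mathbf 1=1$.

**(A2)** There is $c_0>0$ such that $\sum_j\nabla^2(\nu^\circ F_j)(x^\circ)[u,u]\ge c_0\sum_j|u_j|^2$ for all square summable $u$.

Assumption (A1) concerns only the one-cell problem. It makes $x^\circ$ an SKKT point of every $\text{(MOP)}_T$. For $n=1$ it reads $G(0)=0$, which is necessary for local efficiency, as constant perturbations show.

Under (A1), $G(0)$ has rank $n-1$. Reorder the variables so that its first $n-1$ columns are independent, and let $G_1(\xi)$ consist of those columns of $G(\xi)$. The matrix $(G_1(\xi),\mathbf 1)$ is invertible near $0$. Let $H$ be the first $n-1$ rows of its inverse and $\ell$ the last row, so that $G_1H+\mathbf 1\ell=I$. With $P=\ell G$ and $W=I-\binom{HG}{0}$ we have

$$
\ell G=P,\qquad GW=\mathbf 1P,\qquad \ell(0)=\nu^\circ,\qquad P(0)=0. \tag{1}
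$$

These functions are analytic near $0$, and replacing $\xi$ by $-\xi$ conjugates them. For $n=1$ we simply have $P=G$.

**Definition 1.** *We call $P$ the reduced symbol. Write*

$$P(\xi)=\mathrm iM(\xi)+Q(\xi)+O(|\xi|^3),$$

*where $M$ is real linear and $Q$ is real quadratic. Put $r=\operatorname{rank}M$ and $N=\ker M$. Let $\kappa$ be the largest rank of the quadratic forms $\xi\mapsto Q(\xi)c$ on $N$, over $c\in\mathbb R^m$.*

*We say that $P$ is flat if it vanishes on $N$ near $0$. It is Newton nondegenerate in given linear coordinates if every monomial $\xi^\alpha$ occurring in its Taylor series satisfies $|\xi^\alpha|\le C_\alpha|P(\xi)|$ near $0$.*

Flatness is a finite test. Near $0$, $P(\xi)=0$ holds exactly when $G(\xi)$ has rank less than $n$. So flatness says that the $n\times n$ minors of $G$, which are trigonometric polynomials, vanish on $N$. For $n=1$ it says that the partial gradients $\partial F/\partial x_z$ sum to zero over each coset of $N^\perp$.

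## 3. SCAKKT CONDITIONS FOR TRANSLATION-INVARIANT PROBLEMS

**Definition 2.** *(SCAKKT conditions) The point $x^\circ$ satisfies the SCAKKT conditions if there are bounded $x^k$ and summable nonnegative families $(\lambda_j^{k,a})_{j,a}$ such that*

(C1) $\|x^k-x^\circ\|_\infty\to0$,

(C2) $\big\|\sum_{j,a}\lambda_j^{k,a}\nabla F_j^a(x^k)\big\|_1\to0$,

(C3) $\lambda_j^{k,a}>0$ *and* $\liminf_k\lambda_j^{k,a}\ge1$ *for all $j$ and all $a\le p$,*

(C4) $\sum_{j,a}\lambda_j^{k,a}|F_j^a(x^k)|\to0$.

The definition in [5] asks only for positivity in (C3). A normalization as in [4] is needed, since otherwise (C2) and (C4) can be met by shrinking the multipliers. The next proof adapts the penalty argument of [5].

**Theorem 3.** *(Necessary conditions) If $x^\circ$ is locally efficient, then it satisfies the SCAKKT conditions.*

*Proof.* Let $x^\circ$ be efficient in the closed ball $\mathcal B$ of radius $\delta$, which is compact in the product topology. Put $\Lambda_k=\{-k,\dots,k\}^d$. Fix $k$, let $\varepsilon=\min\{\delta/2,\ 1/(k|\Lambda_k|)\}$, and define

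$$
\Phi_K(x)=\sum_{j\in\Lambda_k,\,a\le p}F_j^a(x)+K\sum_{j\in\Lambda_K,\,a}F_j^a(x)_+^2 .
$$

The compact sets $\{x\in\mathcal B:\Phi_K(x)\le-\varepsilon^2\}$ decrease with $K$. By efficiency their intersection is empty. Hence $\Phi_K>-\varepsilon^2$ on $\mathcal B$ for some $K\ge k$.

Let $x^k$ minimize $\Phi_K+\varepsilon\|\cdot-x^\circ\|_\infty$ over the points of $\mathcal B$ that equal $x^\circ$ outside $\Lambda_K+S$. The minimum is at most $0$. Therefore $\|x^k-x^\circ\|_\infty<\varepsilon$, and the penalty term is at most

$$\Sigma_k=\sum_{j\in\Lambda_k,\,a\le p}|F_j^a(x^k)|\le C/k.$$

The minimizer is interior, so $\|\nabla\Phi_K(x^k)\|_1\le\varepsilon$. Take as multipliers the coefficients of the gradients $\nabla F_j^a$ in $\nabla\Phi_K(x^k)$. Those of the objectives in $\Lambda_k$ are at least $1$, and the sum in (C4) is at most $3\Sigma_k$. Adding a positive family of total mass $1/k$ gives (C1)–(C4). □

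The equivalence of (i) and (ii) below is a relative of Stein's condition for admissibility [23]. Statement (iii) explains what it means for finite problems.

**Theorem 4.** *(Sufficient conditions) If all $F^a$ are convex, the following are equivalent.*

(i) *$x^\circ$ is efficient.*

(ii) *$x^\circ$ satisfies the SCAKKT conditions.*

(iii) *For each $\varepsilon>0$ there is $\delta>0$ with the following property for all periods $T$. If $x$ is $T\mathbb Z^d$-periodic, $\|x-x^\circ\|_\infty\le1$ and $F_j^a(x)\le\delta$ for all $j,a$, then all objectives at $x$ are at least $-\varepsilon$.*

*Proof.* Theorem 3 gives (i)⇒(ii). Assume (ii), and let $F_j^a(x)\le0$ for all $j,a$. By convexity,

$$
0\ge\sum\lambda_j^{k,a}F_j^a(x)\ge\sum\lambda_j^{k,a}F_j^a(x^k)-\Big\|\sum\lambda_j^{k,a}\nabla F_j^a(x^k)\Big\|_1\|x-x^k\|_\infty\to0 .
$$

All terms of the first sum are nonpositive, so (C3) forces every objective to vanish at $x$. This proves (i).

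If (iii) fails, translation gives points $x^k$ in the unit ball around $x^\circ$ with all $F_j^a(x^k)\le1/k$ and with some objective at site $0$ below $-\varepsilon$. A pointwise cluster point contradicts (i).

Finally suppose that (i) fails. By convexity and translation there is $u$ with $\|u\|_\infty\le1$, with all $F_j^a(x^\circ+u)\le0$, and with a negative objective at site $0$. Let $\chi:\mathbb R^d\to[0,1]$ be Lipschitz and compactly supported, with $\chi(0)=1$. For $u^R_j=\chi(j/R)u_j$ we have

$$
F_j^a(x^\circ+u^R)\le F_j^a\big(x^\circ+\chi(j/R)u\big)+C/R\le\chi(j/R)F_j^a(x^\circ+u)+C/R .
$$

Repeat $u^R$ with a period much larger than $R$, and let $R\to\infty$. This contradicts (iii). □

## 4. SCALING AND RESTRICTION CONDITIONS

From now on (A1) is assumed. The lemmas of this section and Proposition 13 use only that $\sigma$ is a real matrix measure on $\mathbb R^d$ with an exponential moment which satisfies (A1). We need this generality in Corollary 18.

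**Definition 5.** *(Scaling condition) The symbol $P$ satisfies the scaling condition if there are linear coordinates and weights $\beta_1,\dots,\beta_d\ge0$ with $\sum_l\beta_l\le2$ such that $\beta\cdot\alpha\ge1$ for every monomial $\xi^\alpha$ occurring in the Taylor series of $P$.*

**Lemma 6.** *Assume the scaling condition. Let $\Gamma$ be $\mathbb Z^d$ with counting measure or $\mathbb R^d$ with Lebesgue measure. For each $L\ge1$ there are positive functions $w_R$, integrable over $\Gamma$, and row-valued functions $\nu_R$ ($R\ge1$) with the following properties.*

(i) *With $C$ independent of $L$ and $R$,*

$$
|w_R(y+z)-w_R(y)|\le CL^{-1}(1+|z|)^{2d+1}w_R(y),\qquad|\nu_R-w_R\nu^\circ|\le CL^{-1}w_R .
$$

(ii) *Let $c>0$ and let $u:\Gamma\to\mathbb R^m$ be measurable. If, for all $R\ge1$,*

$$
\int_\Gamma w_R|u|^2<\infty\qquad\text{and}\qquad\int_\Gamma(A^*\nu_R)u+c\int_\Gamma w_R|u|^2\le0,
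$$

*then $u=0$ almost everywhere.*

*Proof.* In the coordinates dual to those of Definition 5 put

$$
w_R(y)=\prod_{l=1}^d\Big(1+\frac{y_l^2}{L^2R^{2\beta_l}}\Big)^{-1}.
$$

Direct calculation gives, with constants independent of $L$ and $R$,

$$
w_R(y+z)\le C(1+|z|)^{2d}w_R(y),\qquad|\partial^\alpha w_R|\le C_\alpha L^{-|\alpha|}R^{-\beta\cdot\alpha}w_R,\qquad\int_\Gamma w_R\le CL^dR^2. \tag{2}
$$

For $\Gamma=\mathbb Z^d$, the last bound follows from the first by comparing the sum with the integral.

Let $\chi$ be a real, even, smooth cutoff with $\chi(0)=1$, supported in a small ball where the Taylor series of $\ell$ and $P$ converge. Define real Schwartz functions $\Psi$ and $\Theta$ by

$$\int e^{\mathrm iz\cdot\xi}\Psi(z)\,dz=\chi(\xi)\ell(\xi),\qquad\int e^{\mathrm iz\cdot\xi}\Theta(z)\,dz=\chi(\xi)P(\xi).$$

Put $\nu_R=w_R*\Psi$. Since $\int\Psi=\nu^\circ$, (i) follows from (2). By (1), $A^*\nu_R=w_R*\Theta$. We claim that

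$$
|A^*\nu_R|\le CR^{-1}w_R. \tag{3}
$$

If $\beta=0$, then $P=0$ and (3) is trivial. Otherwise write $z=(z',z'')$, where $z''$ collects the coordinates of weight zero. Choose an integer $k$ with $k\beta_l\ge1$ whenever $\beta_l>0$. Taylor's formula in $z'$ and (2) give

$$
w_R(y-z)=\sum_{|\alpha|<k}\frac{(-z')^\alpha}{\alpha!}\,\partial_{y'}^\alpha w_R(y',y''-z'')+O\big(R^{-1}(1+|z|)^{k+2d}w_R(y)\big).
$$

Integrate against $\Theta$. The remainder and the terms with $\beta\cdot\alpha\ge1$ contribute $O(R^{-1}w_R(y))$. If $\beta\cdot\alpha<1$, the scaling condition and Leibniz's rule give $\partial_{\xi'}^\alpha(\chi P)(0,\xi'')=0$ for all $\xi''$. Hence $\int(z')^\alpha\Theta(z',z'')\,dz'=0$ for all $z''$, and that term contributes nothing. This proves (3).

Now fix $L$, let $u$ be as in (ii), and put $J_R=\int_\Gamma w_R|u|^2$. By (3), (2) and the Cauchy-Schwarz inequality,

$$
J_R\le CR^{-1}\int_\Gamma w_R|u|\le CJ_R^{1/2}.
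$$

So $J_R$ is bounded. The functions $w_R$ increase to a positive limit $w_\infty$, and therefore $\int_\Gamma w_\infty|u|^2<\infty$. For any ball $B$, the same estimate gives

$$
J_R\le CR^{-1}\int_{\Gamma\cap B}|u|+C\Big(\int_{\Gamma\setminus B}w_\infty|u|^2\Big)^{1/2}.
$$

Let $R\to\infty$, and then let $B$ exhaust $\mathbb R^d$. We obtain $\int_\Gamma w_\infty|u|^2=0$. □

**Theorem 7.** *Under (A1), (A2) and the scaling condition, $x^\circ$ is locally efficient.*

*Proof.* Let $\|u\|_\infty\le\delta$ and $F_j(x^\circ+u)\le0$ for all $j$. Take $w_R,\nu_R$ from Lemma 6, with $L$ so large that $\nu_R>0$. The sequence $v_j=w_R(j)^{1/2}u_j$ is square summable. Taylor's formula and Lemma 6(i) give

$$
0\ge\nu_R(j)F_j(x^\circ+u)\ge\nu_R(j)Au(j)+\tfrac12\nabla^2(\nu^\circ F_j)(x^\circ)[v,v]-\eta\sum_{z\in S}|v_{j+z}|^2 ,
$$

where $\eta\to0$ as $L\to\infty$ and $\delta\to0$, uniformly in $j$ and $R$. Fix $L$ and $\delta$ with $\eta|S|\le c_0/4$. Summing over $j$ and using (A2), we get

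$$
0\ge\sum_jA^*\nu_R(j)\,u_j+\frac{c_0}4\sum_jw_R(j)|u_j|^2 .
$$

By Lemma 6(ii), $u=0$. □

**Definition 8.** *(Restriction condition) The symbol $P$ satisfies the restriction condition if there are an open ball $U$ centred at $0$, an exponent $s\in[1,3/2]$ and $\gamma>2-s$ such that*

$$
\|\hat g\|_{L^2(U_\delta)}\le C\delta^\gamma\|g\|_s,\qquad U_\delta=\{\xi\in U:|P(\xi)|\le\delta\}, \tag{4}
$$

*for all $\delta>0$ and all Schwartz functions $g$ on $\mathbb R^d$.*

Only small $\delta$ matter, by the Hausdorff-Young inequality. If $|U_\delta|\le C\delta^{2+\varepsilon}$ for some $\varepsilon>0$, the condition holds with $s=1$.

**Lemma 9.** *Under the restriction condition there are a bounded continuous $u:\mathbb R^d\to\mathbb R^m$ and a positive function $g$ such that*

$$
Au(y)=g(y)\mathbf 1,\qquad|u(y+z)|^2\le C(1+|z|)^{d+1}g(y)\qquad(y,z\in\mathbb R^d). \tag{5}
$$

*Proof.* Shrink $U$ so that $P$ and $W$ are bounded on it. By (4), the zeros of $P$ in $U$ form a null set. The rest of $U$ is the union of the sets

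$$D_k=\{\xi\in U:2^{-k-1}<|P(\xi)|\le2^{-k}\},\qquad k\ge k_0.$$

Let $\Pi_k$ be the Fourier multiplier operator with symbol $1_{D_k}$. By (4) and duality,

$$
\|\Pi_k\|_{L^s\to L^2}+\|\Pi_k\|_{L^2\to L^{s'}}\le C2^{-k\gamma}.
$$

Put $\theta=(s-1)/(2-s)\in[0,1]$, so that $\frac1{2s}=\frac{1-\theta}2+\frac\theta{s'}$. Interpolation with $\|\Pi_k\|_{L^2\to L^2}\le1$ gives $\|\Pi_k\|_{L^2\to L^{2s}}\le C2^{-k\gamma\theta}$.

Let $E_k$ have the column symbol $1_{D_k}W\overline P^{\mathsf T}/|P|^2$, which is bounded by $C2^k$. Since $E_k=\Pi_kE_k\Pi_k$ and $1+\theta=1/(2-s)$,

$$
\|E_k\|_{L^s\to L^{2s}}\le C\,2^{k(1-\gamma/(2-s))}.
$$

These norms are summable because $\gamma>2-s$. Hence $E=\operatorname{Re}\sum_kE_k$ is bounded from real $L^s$ to real $L^{2s}$. By (1), $AE_kg=(\Pi_kg)\mathbf 1$. If $g\in L^s$ is real and $\hat g$ is supported in $U$, then $g\in L^2$ and $\sum_k\Pi_kg=g$. As $A$ is real and bounded on $L^{2s}$, we get $AEg=g\mathbf 1$ for all such $g$.

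Choose a nonzero Schwartz function $\psi\ge0$ with $\hat\psi$ supported in $U$, and put $h=\psi*(1+|\cdot|)^{-d-1}$. Then $\hat h$ is supported in $U$, and $h$ lies between two positive multiples of $(1+|\cdot|)^{-d-1}$. We have

$$
\big\|h*(|u|^2-|v|^2)\big\|_s\le\|h\|_1\big(\|u\|_{2s}+\|v\|_{2s}\big)\|u-v\|_{2s}.
$$

So for small $\varepsilon>0$, the map $u\mapsto E(\varepsilon h+h*|u|^2)$ is a contraction of a small ball of $L^{2s}$ into itself. Let $u$ be its fixed point, and put $g=\varepsilon h+h*|u|^2>0$. Then $Au=g\mathbf 1$ almost everywhere.

The Fourier transform of $u$ is supported in $\overline U$.  Hence $u=\zeta*u$ for a Schwartz function $\zeta$. It follows that $u$ is bounded and continuous, and that $Au=g\mathbf 1$ everywhere. Moreover

$$
|u|^2\le\|\zeta\|_1\,|\zeta|*|u|^2\le C\,h*|u|^2\le Cg .
$$

Finally, $h(y+z)\le C(1+|z|)^{d+1}h(y)$, and $g$ inherits this inequality. This gives (5). □

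**Theorem 10.** *Under (A1) and the restriction condition, $x^\circ$ is strictly dominated.*

*Proof.* Restrict the function $u$ of Lemma 9 to $\mathbb Z^d$. By Taylor's formula and (5), for all sufficiently small $t>0$,

$$
F_j^a(x^\circ-tu)\le(-t+Ct^2)\,g(j)<0\qquad(j\in\mathbb Z^d,\ a\le n).
$$

The inactive constraints have the same negative values at all sites, so they remain satisfied. □

## 5. CLASSIFICATION OF EFFICIENT POINTS

To verify the restriction condition we need two estimates of Stein-Tomas type.

**Lemma 11.** *Let $\psi$ be real valued and analytic near $0\in\mathbb R^e$, with $\psi(0)=0$ and $\nabla\psi(0)=0$. Suppose that either*

(i) *$\psi\not\equiv0$ and $V_\delta=\{(\tau,\eta)\in\mathbb R^{1+e}:|\eta|<\varepsilon,\ |\tau-\psi(\eta)|\le\delta\}$, or*

(ii) *$\nabla^2\psi(0)$ has rank at least $3$ and $V_\delta=\{\eta\in\mathbb R^e:|\eta|<\varepsilon,\ |\psi(\eta)|\le\delta\}$.*

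*Then, for small $\varepsilon$, there is $s\in(1,3/2]$ such that $\|\hat g\|_{L^2(V_\delta)}\le C\delta^{1/2}\|g\|_s$ for all $\delta>0$ and all Schwartz functions $g$.*

*Proof.* Let $\chi\ge0$ be a smooth cutoff with small support, equal to $1$ for $|\eta|<\varepsilon$. We first show that

$$
\sup_y\Big|\int e^{\mathrm i(y\cdot\eta+t\psi(\eta))}\chi(\eta)\,d\eta\Big|\le C(1+|t|)^{-\mu} \tag{6}
$$

for a suitable $\mu>0$.

In case (i), a directional derivative of $\psi$ of some order $k\ge2$ is nonzero at $0$. Van der Corput's lemma [20, Ch. VIII, §1] bounds a one-dimensional oscillatory integral with a fixed smooth amplitude by $C|t|^{-1/k}$ when the $k$-th derivative of the phase has modulus at least $c|t|$. Applied in that direction, it gives (6) with $\mu=1/k$.

In case (ii), choose three linear coordinates in which the Hessian is nonsingular, and freeze the others. The squared modulus of the integral in these three variables is at most

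$$
\int_{\mathbb R^3}\Big|\int e^{\mathrm it(\psi(\eta+v)-\psi(\eta))}\chi(\eta+v)\chi(\eta)\,d\eta\Big|\,dv .
$$

On the support, the $\eta$-gradient of $\psi(\eta+v)-\psi(\eta)$ has norm at least $c|v|$, and all its derivatives are $O(|v|)$. Four integrations by parts bound the inner integral by $C(1+|t||v|)^{-4}$. Thus the square is $O(|t|^{-3})$, uniformly in the frozen variables, and (6) holds with $\mu=3/2$.

Interpolation between (6) and Plancherel's theorem gives, for $1\le s\le2$,

$$
\Big|\int\chi e^{\mathrm it\psi}\,\hat g_1\overline{\hat g_2}\,d\eta\Big|\le C(1+|t|)^{-\mu(2/s-1)}\|g_1\|_s\|g_2\|_s. \tag{7}
$$

In case (i), write $g_t=g(t,\cdot)$, so that $\hat g(\tau,\eta)=\int e^{-\mathrm it\tau}\hat g_t(\eta)\,dt$. For every real $\tau$, (7) yields

$$
\int\chi(\eta)\,|\hat g(\psi(\eta)+\tau,\eta)|^2d\eta\le C\iint\frac{\|g_t\|_s\|g_{t'}\|_s}{(1+|t-t'|)^{(2/s-1)/k}}\,dt\,dt' .
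$$

Choose $s'=2k+3$. The kernel belongs to $L^{s'/2}(\mathbb R)$, because $(2/s-1)s'/(2k)=(s'-2)/(2k)>1$. Young's inequality bounds the right side by $C\|g\|_s^2$. Now integrate over $|\tau|\le\delta$.

In case (ii), choose $s=8/7$, so that $\mu(2/s-1)=9/8$. We have

$$
1_{\{|\psi|\le\delta\}}\le e^{1-\psi^2/\delta^2}=C\delta\int e^{-\delta^2t^2/4}e^{\mathrm it\psi}\,dt.
$$

Hence (7) gives $\|\hat g\|^2_{L^2(V_\delta)}\le C\delta\|g\|_s^2\int(1+|t|)^{-9/8}dt$. □

**Lemma 12.** *Let $1\le s\le2$, and let $V\subset\mathbb R^{d-1}$ satisfy $\|\hat g\|_{L^2(V)}\le B\|g\|_s$ for all Schwartz functions $g$ on $\mathbb R^{d-1}$. Let $\phi:V\to\mathbb R$ be measurable, and put $V'=\{(\tau,\eta):\eta\in V,\ |\tau-\phi(\eta)|\le\delta\}$. Then*

$$
\|\hat g\|_{L^2(V')}\le CB\,\delta^{1/s-1/2}\|g\|_s
$$

*for all Schwartz functions $g$ on $\mathbb R^d$.*

*Proof.* Put $\mathcal G(t)=e^{-\mathrm it\phi}\hat g_t|_V\in L^2(V)$, so that $\|\mathcal G(t)\|\le B\|g_t\|_s$. The Fourier transform of $\mathcal G$ at $\tau$ is the function $\eta\mapsto\hat g(\phi(\eta)+\tau,\eta)$. By the Hausdorff-Young inequality for Hilbert space valued functions, this transform has $L^{s'}$-norm at most $CB\|g\|_s$. Hölder's inequality on $[-\delta,\delta]$ finishes the proof. □

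**Proposition 13.** *The following statements hold.*

(a) *If $r\ge3$, the restriction condition holds.*

(b) *If $r=2$, the scaling condition holds when $P$ is flat, and the restriction condition holds otherwise.*

(c) *If $r=1$, the scaling condition holds when $d\le3$, and the restriction condition holds when $\kappa\ge3$.*

(d) *If $r=0$ and $d\le4$, the scaling condition holds.*

(e) *If $P$ is Newton nondegenerate in some coordinates, then either the scaling condition holds in these coordinates or the restriction condition holds.*

*Proof.* Use coordinates $\xi=(\tau,\eta)$ with $\tau\in\mathbb R^r$ and $N=\{\tau=0\}$. The scaling assertions follow from these weights:

- in (b), weight $1$ for $\tau_1,\tau_2$ and weight $0$ for $\eta$;
- in (c), weight $1$ for $\tau$ and weight $1/2$ for each coordinate of $\eta$;
- in (d), weight $1/2$ for every coordinate.

It remains to prove the restriction assertions. The ball $U$ is taken small throughout.

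(a) Three components of $\operatorname{Im}P$ form a submersion at $0$. Hence $|U_\delta|\le C\delta^3$.

(b) Choose real vectors $c_1,c_2$ with $M(\xi)c_l=\tau_l$. By the analytic implicit function theorem, the equations $\operatorname{Im}(Pc_1)=\operatorname{Im}(Pc_2)=0$ define a graph $\tau=\phi(\eta)$, with $\phi(0)=0$ and $D\phi(0)=0$. Moreover $|\tau-\phi(\eta)|\le C|P(\tau,\eta)|$. Put $b(\eta)=P(\phi(\eta),\eta)$. Since $P$ is Lipschitz,

$$
U_\delta\subset\{|\tau-\phi(\eta)|\le C\delta,\ |b(\eta)|\le C\delta\}. \tag{8}
$$

Suppose first that $b\not\equiv0$. Some real or imaginary part of a component of $b$ then has a nonzero directional derivative at $0$, of some order $k\ge1$. On each short segment in that direction, the set $\{|b|\le\delta\}$ has length $O(\delta^{1/k})$. Hence $|U_\delta|\le C\delta^{2+1/k}$, and the restriction condition holds with $s=1$.

Suppose next that $b\equiv0$. Since $P$ is not flat, $\phi\not\equiv0$, say $\phi_2\not\equiv0$. Apply Lemma 11(i) to $\phi_2$ in the variables $(\tau_2,\eta)$, and then Lemma 12 in the variable $\tau_1$. This gives (4) for some $s\in(1,3/2]$, with

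$$
\gamma=\frac12+\Big(\frac1s-\frac12\Big)=\frac1s=2-s+\frac{(s-1)^2}s>2-s. \tag{9}
$$

(c) The conditions "$M(\cdot)c\ne0$" and "$Q(\cdot)c$ has rank at least $3$ on $N$" each hold for $c$ outside a proper algebraic subset of $\mathbb R^m$. Choose $c$ satisfying both. As in (b), $\operatorname{Im}(Pc)=0$ defines a graph $\tau=\phi(\eta)=O(|\eta|^2)$. Inclusion (8) holds with the real function

$$
b(\eta)=P(\phi(\eta),\eta)c=Q(0,\eta)c+O(|\eta|^3).
$$

Its Hessian at $0$ has rank at least $3$. Lemmas 11(ii) and 12 give (4) with $\gamma$ as in (9).

(e) If $P\equiv0$, the scaling condition holds. Otherwise let $\mathcal S$ be the set of componentwise minimal exponents in the Taylor series of $P$. It is finite by Dickson's lemma. If the scaling condition fails in the given coordinates, then

$$
\max_{\beta\ge0,\ \sum\beta_l=2}\ \min_{\alpha\in\mathcal S}\ \beta\cdot\alpha<1 .
$$

By the minimax theorem there is $\alpha^*\in\operatorname{conv}\mathcal S$ with all $\alpha_l^*<1/2$. Nondegeneracy gives $|P(\xi)|\ge c\prod_l|\xi_l|^{\alpha_l^*}$ near $0$. Thus $|P|^{-2-\varepsilon}$ is integrable on $U$ for some $\varepsilon>0$, and $|U_\delta|\le C\delta^{2+\varepsilon}$. □

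**Theorem 14.** *(Classification) Let $x^\circ$ be a constant feasible point of (MOP) satisfying (A1) and (A2).*

(a) *If $r\ge3$, then $x^\circ$ is strictly dominated.*

(b) *If $r=2$, then $x^\circ$ is locally efficient when $P$ is flat, and strictly dominated otherwise.*

(c) *If $r=1$, then $x^\circ$ is locally efficient when $d\le3$, and strictly dominated when $\kappa\ge3$.*

(d) *If $r=0$ and $d\le4$, then $x^\circ$ is locally efficient.*

(e) *If $P$ is Newton nondegenerate in some coordinates, then $x^\circ$ is locally efficient when the scaling condition holds in these coordinates, and strictly dominated otherwise.*

*In particular, for $d\le3$,*

$$
x^\circ\text{ is locally efficient}\iff r\le1,\ \text{ or }\ r=2\text{ and }P\text{ is flat}.
$$

*The domination assertions do not require (A2). For convex data, local efficiency may be replaced by any of the statements (i)–(iii) of Theorem 4.*

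*Proof.* Combine Proposition 13 with Theorems 7 and 10. For convex data, local and global efficiency coincide, so Theorem 4 applies. □

**Corollary 15.** *Consider problems with one objective per site, no constraints, and $S\supset\{0,1,2\}^d$. For almost every gradient satisfying $G(0)=0$, and for every objective with this gradient that satisfies (A2), the point $x^\circ$ is locally efficient exactly when*

$$
d\le3\quad\text{if }m=1,\qquad\qquad d\le2\quad\text{if }m\ge2 .
$$

*Proof.* The monomials of degree at most two are linearly independent on $S$. Hence the linear map from these gradients to the pairs $(M,Q)$ is onto. Almost everywhere we therefore have $r=\min\{m,d\}$ and $\kappa=d-r$. If $r=2<d$, then $\kappa>0$, so $P$ is not flat. Apply Theorem 14(a)–(c). □

**Example 16.** Let the objectives be $f_j(x)=Ax(j)+|x_j|^2$, and let $x^\circ=0$. Write $e_l$ for the unit vectors of $\mathbb Z^d$. Theorem 14 gives the following.

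| $m$ | $Ax(j)$ | Symbol | SCAKKT holds exactly for |
|---|---|---|---|
| $d$ | $\sum_l(x^l_j-x^l_{j-e_l})$ | $r=d$ | $d\le2$ |
| $1$ | $x_j-\frac1d\sum_lx_{j+e_l}$ | $r=1$, $\kappa=d-1$ | $d\le3$ |
| $1$ | $x_j-\frac1{2d}\sum_l(x_{j+e_l}+x_{j-e_l})$ | $P=1-\frac1d\sum_l\cos\xi_l$ | $d\le4$ |

The three problems have the same equal SKKT weights and the same undirected interaction graph.

Conditions (C1)–(C3), which form the analogue of ASKKT, hold for all three in every dimension. To see this, take

$$
\lambda_j^k=\prod_l(1+j_l^2/k^2)^{-1},\qquad x_j^k=-\frac{A^*\lambda^k(j)^{\mathsf T}}{2\lambda_j^k}.
$$

The residual in (C2) is zero, and $\|x^k\|_\infty=O(1/k)$ because $G(0)=0$. Thus it is (C4) that separates the efficient cases from the dominated ones.

**Example 17.** Keep $f_j(x)=Ax(j)+|x_j|^2$, and let $d=3$, $m=2$ and

$$
P(\xi)=\mathrm i\big(\sin\xi_1,\ \sin\xi_2-\varepsilon\sin^{2k+1}\xi_3\big),\qquad k\ge1 .
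$$

By Theorem 14(b), $x^\circ=0$ is efficient for $\varepsilon=0$ and strictly dominated for every $\varepsilon\ne0$. These symbols agree to order $2k$. They also differ only by a local diffeomorphism of the frequency variable, so their sublevel sets have comparable volumes, of order $\delta^2$. The improvement comes entirely from the bending of the curve $\{P=0\}$.

We end with the statistical consequence. Observe $X=\theta+Z$, where $\theta\in\mathbb R^d$ is unknown and $Z$ has a known density, mean zero and an exponential moment. Split vectors as $Z=(Z',Z'')$ with $Z'\in\mathbb R^m$. Under squared error, the best equivariant estimator of $\theta'$ is $X'$. Let

$$Y=Z''-\operatorname{Cov}(Z'',Z')\operatorname{Cov}(Z')^{-1}Z'$$

be the residual of the linear regression of $Z''$ on $Z'$.

**Corollary 18.** *Under these assumptions, the following hold.*

(a) *For $m\ge3$, $X'$ is inadmissible.*

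(b) *For $m=2$ and any $d\ge2$, $X'$ is admissible if and only if $\mathbb E[Z'\mid Y]=0$ almost surely.*

(c) *For $m=1$, $X'$ is admissible if $d\le3$, and inadmissible if the matrix $\mathbb E[Z'YY^{\mathsf T}]$ has rank at least $3$.*

*Proof.* Let $\rho$ be the law of $Z$, and put $d\sigma=2(z')^{\mathsf T}d\rho$. Then $n=1$ and $P(\xi)=2\mathbb E[(Z')^{\mathsf T}e^{\mathrm i\xi\cdot Z}]$. The covariance of $Z$ is nonsingular, so $r=m$. The variables $\xi\cdot Z$ with $\xi\in N$ are exactly the linear functions of $Y$. Since $P$ is analytic on $\mathbb R^d$, flatness means $\mathbb E[Z'\mid Y]=0$. For $m=1$, $\kappa$ is the rank in (c).

The risk of $X'+u(X)$ minus the risk of $X'$ is

$$
\Delta(\theta)=Au(\theta)+\mathbb E|u(\theta+Z)|^2 .
$$

Under the restriction condition, a small negative multiple of the function in Lemma 9 makes $\Delta$ negative everywhere.

Under the scaling condition, suppose that $\Delta\le0$. By Jensen's inequality it suffices to consider such nonrandomized competitors. The Cauchy-Schwarz inequality gives $\mathbb E|u(\theta+Z)|^2\le4\mathbb E|Z'|^2$, which justifies Fubini's theorem below. For large $L$, Lemma 6(i) gives $\nu_R>0$ and $\rho*\nu_R\ge w_R/2$. Hence

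$$
0\ge\int\nu_R\Delta\ge\int(A^*\nu_R)u+\frac12\int w_R|u|^2 .
$$

By Lemma 6(ii), $u=0$ almost everywhere. Since $Z$ has a density, $\Delta\equiv0$. Proposition 13 now gives all the assertions. □

**Remark 19.** Part (a) is classical [11]. The thresholds in (c), and inadmissibility for $m=2$, $d=3$, were obtained by Berger [15, 16] under conditions on the moment structure. We recall a conditional expectation criterion like (b) being conjectured among the open problems of James and Stein [10], and we claim no priority for its form. We know of no earlier proof of the equivalence in (b).

## 6. CONCLUSIONS

For convex translation-invariant problems, the SCAKKT conditions at a constant point express efficiency with a tolerance independent of the number of objectives. Under (A1) and (A2) we have decided local efficiency from the gradients for all problems with $d\le3$, and in every dimension when $r\ge2$, when $r=1$ and $\kappa\ge3$, or when the symbol is Newton nondegenerate.

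We have not classified the remaining symbols, which have $r=1$, $\kappa\le2$ and $d\ge4$, or $r=0$ and $d\ge5$. For them, Theorems 7 and 10 give only sufficient conditions. Equality constraints and one-cell problems that violate (A1) are also left open.
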